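# Bounded Constraint Violation Is Heavy-Tailed: The Exact Regret of Controlling Its Tail in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for episodic constrained Markov decision processes can attain $\tilde O(\sqrt K)$ regret over $K$ episodes while keeping the total constraint violation bounded, or zero, with probability $1-\delta$. This guarantee does not say how large the violation is when it fails. We show that the violation is necessarily heavy-tailed, even when a strictly safe policy is known. Regret $O(\sqrt{K\log K})$ forces at least a power-law tail whenever the constraint binds, and an exponential tail forces linear regret. We then find the exact trade-off. If the total violation may exceed $x$ only with probability $O(e^{-\psi(x)})$, the optimal regret on a generic instance with a binding constraint is asymptotic to $\lambda\sup_x\{\sigma\sqrt{2K\psi(x)}-x\}$. Here $\lambda$ is the Lagrange multiplier and $\sigma^2$ is a variance of the optimal policy's cost. If safe episodes may not offset unsafe ones, the regret grows by an explicit factor between 1 and 2. A matching algorithm re-examines its past policies under every model that the data have not ruled out.

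## 1 Introduction

A constrained Markov decision process (CMDP) asks an agent to maximize expected reward while its expected cost stays below a threshold [2]. When the model is unknown, optimistic algorithms achieve $\tilde O(\sqrt K)$ regret and $\tilde O(\sqrt K)$ constraint violation [3].

Liu, Zhou, Kalathil, Kumar and Tian [1] removed the growth of the violation. Given a confidence parameter $\delta$, their algorithm OptPess-PrimalDual has $\tilde O(\sqrt K)$ regret and, with probability $1-\delta$, violation $O(\log(1/\delta))$, independently of $K$. Given also a strictly safe policy, their algorithm OptPess-LP has no violation with probability $1-\delta$.

These theorems control one quantile of the violation, and the algorithm changes with the quantile. An operator runs a single algorithm and usually needs large failures to be much rarer than small ones. Even bounded *expected* violation is a requirement of this kind. This leads to our question:

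**How light can the tail of the total violation be for a single algorithm with low regret, and exactly how much regret does a prescribed tail cost?**

**Table 1.** Optimal regret under a requirement on the total violation $W$. The first three rows are exact to first order on every regular instance (Section 2). The last row is a worst-case lower bound.

| Requirement | Regret, with cancellation between episodes | Extra factor without cancellation |
|---|---|---|
| $\mathbb E W^p=O(1)$ | $\lambda\sigma\sqrt{pK\log K}$ | $2$ |
| $\mathbb P(W>x)=O(e^{-\sqrt x})$ | $\frac34\lambda(\sigma^2K)^{2/3}$ | $\approx1.13$ |
| $\mathbb P(W>x)=O(e^{-x^\beta})$, $0<\beta<1$ | $\frac{2-\beta}{\beta}\lambda(\beta^2\sigma^2K/2)^{1/(2-\beta)}$ | $\Gamma$ in (3) |
| $\mathbb P(W>x)=O(e^{-bx})$, $b>0$ | $\Omega(K)$ | – |

We answer the question with three results.

1. **Heavy tails (Theorem 3.1).** A finite-sample lower bound holds on every instance with a binding constraint. It shows that the quantifiers in [1] cannot be exchanged: a single algorithm with violation $O(\log(1/\delta))$ at every level $\delta$ has linear regret.
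2. **The exact lower bound (Theorem 3.3).** For each regularly varying tail requirement, we bound the regret on every regular instance, with the leading constant.
3. **A matching algorithm (Theorem 4.1).** Audit-LP attains that constant up to any factor $1+\epsilon$, with or without a known safe policy. Knowing a safe policy therefore does not change the first-order cost of a given tail.

### 1.1 Related work

**Constrained RL:** The zero-violation regret of [1] was improved in [4, 5]. Constant violation without cancellation is obtained in [6, 8, 9], and the role of cancellation is discussed in [3, 10]. The closest lower bounds are those of Stradi et al. [6] and Zuo and Stradi [7]; see [11] for linear bandits. They have order $\sqrt K$ in the number of episodes and concern specially constructed instances. We know of no earlier trade-off between regret and the tail of the total violation.

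**Multi-armed bandits:** Fan and Glynn [12] showed that asymptotically optimal bandit algorithms have heavy-tailed *regret*. Simchi-Levi, Zheng and Zhu [13] characterized the trade-off between expected regret and its tail, and [14] studies regret tails in MDPs. These works suggested our question. In bandits the heavy tail comes from abandoning the best arm. Ours comes from misjudging where the constraint lies, and it persists when rewards and transitions are known.

**Sequential inference:** Our lower bounds use change of measure in the manner of Lai and Robbins [15]. The algorithm uses mixture martingales [16, 17]. The idea of allowing a loss under a model only as far as there is evidence against that model appears in Grünwald [18].

## 2 Problem formulation

The finite sets $\mathcal S$ and $\mathcal A$, the horizon $H$, the initial distribution and the threshold $\tau\le H$ are known. Write $z=(h,s,a)$. A model $M=(r,c,P)$ specifies means $r_z,c_z\in[0,1]$ and next-state laws $P_z$. Before episode $k$, the learner chooses a randomized Markov policy $\pi^k$.

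**Assumption 2.1 (Gaussian noise).** A visit to $z$ reveals a reward with law $N(r_z,\nu)$, a cost $Y\sim N(c_z,\nu)$ and a state $S'\sim P_z$, independently of each other and of the past. The variance $\nu>0$ is known.

For $\nu\le1/2$ this is a special case of the noise model of [1].

Let $V_r^\pi(M)$ and $V_c^\pi(M)$ be the expected reward and cost of an episode, and let $V_h^\pi(s;M)$ be the expected cost from state $s$ at step $h$, with $V^\pi_{H+1}=0$. We omit $M$ when it is the true model. The occupancy measure in the true model is $q^\pi$, so $V_c^\pi=\langle q^\pi,c\rangle$.

The function $v(t)=\max\{V_r^\pi:V_c^\pi\le t\}$ is concave, nondecreasing and piecewise linear. Let $\lambda\ge\lambda_+\ge0$ be its left and right derivatives at $\tau$. Every policy satisfies

$$v(\tau)-V_r^\pi\ \ge\ \lambda(\tau-V_c^\pi), \tag{1}$$

and the same holds with $\lambda_+$. We have $\lambda_+>0$ exactly when the constraint excludes every reward-maximizing policy.

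Fix a known $c^0\in[0,\tau)$ and put $\Delta=\tau-c^0$. Let $\mathcal M(\pi^0)$ be the set of models with $V_c^{\pi^0}\le c^0$. As in [1], there are two cases.

**Zero constraint violation case:** The learner knows $\pi^0$, and the model class is $\mathcal M(\pi^0)$.

**Bounded constraint violation case:** The learner knows no safe policy, and the class is $\mathcal M=\bigcup_{\pi^0}\mathcal M(\pi^0)$.

The regret and the violation after $K$ episodes are

$$Reg(K;r)=\sum_{k\le K}\big(v(\tau)-V_r^{\pi^k}\big),\qquad Reg(K;c)=\Big(\sum_{k\le K}(V_c^{\pi^k}-\tau)\Big)_+ .$$

Except in Theorem 3.1, algorithms run indefinitely and do not receive $K$. The total violation $W$ denotes one of

$$W^{\rm net}=\sup_K Reg(K;c),\qquad W^{+}=\sum_{k\ge1}(V_c^{\pi^k}-\tau)_+ .$$

The first is the quantity bounded in [1]. The second forbids cancellation, and $W^{\rm net}\le W^+$.

An algorithm is **$\psi$-safe** for $W$ if there is a constant $C$ with $\mathbb P_M(W>x)\le Ce^{-\psi(x)}$ for all $x\ge0$ and all $M$ in the class.

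**Assumption 2.2 (Tail requirement).** The function $\psi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $\psi(x)/\log\log x\to\infty$. It is regularly varying with index $\beta\in[0,1)$, meaning that $\psi(yx)/\psi(x)\to y^\beta$ as $x\to\infty$ for every $y>0$.

Define

$$\alpha=\frac1{2-\beta},\qquad \Lambda(t)=\sup_{x\ge0}\big\{\sqrt{2t\psi(x)}-x\big\}, \tag{2}$$

$$\Gamma=1\ \text{ for }W^{\rm net},\qquad \Gamma=\sup_{0<\varrho<1}\frac{(1-\varrho)^{2\alpha}}{1-\varrho^{\alpha}}\ \text{ for }W^+. \tag{3}$$

For $W^+$ we have $\Gamma\in(1,2]$, with $\Gamma=2$ when $\beta=0$. By Lemma D.1, $\Lambda$ is regularly varying with index $\alpha$.

Call $M\in\mathcal M(\pi^0)$ **regular** if its optimal occupancy measure $q^*$ is unique, $\lambda>0$, $\max_zc_z<1$ and $V_c^{\pi^0}<c^0$. For fixed $(c,P)$, uniqueness holds for Lebesgue-almost every $r$. Fix an optimal policy $\pi^*$ and set

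$$U_h=V_h^{\pi^*}(\cdot\,;M),\qquad \sigma^2=H\nu+\sum_{z=(h,s,a)}q^*_z\operatorname{Var}_{P_z}(U_{h+1}),\qquad \Lambda_K=\Lambda(\sigma^2K). \tag{4}$$

## 3 Lower bounds

Both lower bounds give $\pi^0$ to the learner, so they cover both cases.

**Theorem 3.1 (Tail of the violation).** *Let $M\in\mathcal M(\pi^0)$ have $\lambda_+>0$, and let $d_0>0$ be such that $v$ is linear on $[\tau,\tau+d_0]$. Fix $K$ and $R\ge0$. Suppose an algorithm has $Reg(K;r)\le R$ with probability at least $1/2$ on every model in $\mathcal M(\pi^0)$. Then for every $x>0$ with $x+R/\lambda_+\le d_0K$,*

$$\mathbb P_M\big(Reg(K;c)\ge x\big)\ \ge\ \frac14\exp\Big(-\frac{H\,(x+R/\lambda_+)^2}{\nu\Delta^2K}\Big).$$

*This remains true if the algorithm knows $K$, $r$ and $P$, and if $c^0$ is known to be the exact cost of $\pi^0$.*

In particular, both algorithms of [1], run with a fixed $\delta\le1/2$, incur violation at least $\sqrt K$ with probability at least $\exp(-\mathrm{polylog}\,K)$.

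**Corollary 3.2.** *Let $M$ be as in Theorem 3.1.*

*(a) Suppose the regret hypothesis holds for all large $K$ with $R=O(\sqrt K\log^pK)$, where $p>0$. Then $\mathbb P_M(W^{\rm net}\ge x)\ge\exp(-O(\log^{2p}x))$. For $p=1/2$ this is a power law.*

*(b) Suppose $\mathbb P_M(W^{\rm net}\ge x)\le Ce^{-bx}$ for some $b>0$ and all $x$. Then for all large $K$, some model in $\mathcal M(\pi^0)$ gives regret $\Omega(K)$ with probability more than $1/2$.*

The next theorem gives the exact cost of the tails between these extremes.

**Theorem 3.3 (Regret of $\psi$-safe algorithms).** *Suppose an algorithm is $\psi$-safe for $W$ on $\mathcal M(\pi^0)$. For every regular $M$ and every $\epsilon>0$,*

$$\lim_{K\to\infty}\mathbb P_M\big(Reg(K;r)\ge(1-\epsilon)\,\Gamma\lambda\,\Lambda(\sigma^2K)\big)=1 .$$

Section 5.1 outlines the argument, and Appendix B proves all three statements.

## 4 A matching algorithm

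Fix $\delta,\epsilon\in(0,1)$ and $\gamma\in(\beta,\alpha)$. This interval is nonempty because $\beta(2-\beta)<1$. The algorithm divides its episodes into two streams, *exploration* episodes and *accepted* episodes.

**Exploration.** To *smooth* a policy, replace its action at each step by a uniform action with probability $\Delta/(2H^2)$. This changes its cost by at most $\Delta/2$. If $\pi^0$ is known, an exploration episode runs the smoothed $\pi^0$.

Otherwise, each smoothed deterministic policy has a score, initially zero. An exploration episode runs a policy of least score. It then adds to that score the episode's observed total cost minus $(\tau-\Delta/4)$.

**Proposals.** Stage $n$ ends with the $n$th accepted episode, whose policy is $\pi^{(n)}$. Let $\pi^{(0)}$ be uniform. Let $\hat M$ be the empirical model of all data so far, with means clipped to $[0,1]$ and arbitrary entries at unvisited triples. Let $\hat\sigma^2$ be the variance in (4), computed for $\pi^{(n-1)}$ in $\hat M$. Set

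$$m_n=\min\Big\{\frac\Delta2,\ (1+\epsilon)\,\Gamma\alpha\,\frac{1+\Lambda(\hat\sigma^2n)}{n}\Big\}.$$

The proposal solves a linear program with a tightened threshold, a device also used in [1]:

$$\pi^{(n)}\in\arg\max\{V_r^\pi(\hat M):V_c^\pi(\hat M)\le\tau-m_n\}. \tag{5}$$

**The audit.** A *test* is a family of functions $u_z(Y,S')=a_zY+b_z(S')$, one for each $z$. Give the tests with rational coefficients positive weights $p_u$ that sum to one, and put $\theta_i=e^{-\sqrt i}$. For a model $M'$, let $\mathbb E'_z$ denote expectation over one observation at $z$. The evidence against $M'$ is

$$\mathrm{Ev}(M')=\log\sum_{\text{streams}}\ \sum_u\ \sum_{i\ge1}\frac{p_u}{2i(i+1)}\prod_{(z,Y,S')}\frac{e^{-\theta_iu_z(Y,S')}}{\mathbb E'_ze^{-\theta_iu_z}}, \tag{6}$$

where the product runs over the observations made so far in that stream.

Let $W_n(M')$ be the violation that $\pi^{(1)},\dots,\pi^{(n)}$ would incur in $M'$. It equals $\big(\sum_{j\le n}(V_c^{\pi^{(j)}}(M')-\tau)\big)_+$ for $W^{\rm net}$ and $\sum_{j\le n}(V_c^{\pi^{(j)}}(M')-\tau)_+$ for $W^+$. Put $\tilde\psi(x)=\psi(x+x^\gamma)$. Any model $M'$ satisfying

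$$V_c^{\pi^{(n)}}(M')>\tau\quad\text{and}\quad \mathrm{Ev}(M')<\tilde\psi\big(W_n(M')\big)+\log(1/\delta) \tag{7}$$

is a *witness* against the proposal.

> **Algorithm 1: Audit-LP**
>
> **Input:** $\psi,\delta,\epsilon,\tau,c^0$, the choice of $W$, and $\pi^0$ if known.
>
> **For** $n=1,2,\dots$:
> 1. Explore until the total number of exploration episodes is at least $n^\gamma$.
> 2. Update $\hat M$ and $m_n$, and compute the proposal (5).
> 3. If (5) is infeasible or a witness exists, explore for one episode and return to step 2.
> 4. Run $\pi^{(n)}$ for one accepted episode.

**Theorem 4.1 (Violation and regret of Audit-LP).**

*(i) If $\pi^0$ is known, then $\mathbb P_M(W>x)\le\delta e^{-\psi(x)}$ for all $x\ge0$ and $M\in\mathcal M(\pi^0)$. With probability at least $1-\delta$, no episode violates the constraint.*

*(ii) If no safe policy is known, Audit-LP is $\psi$-safe for $W$ on $\mathcal M$.*

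*(iii) In both cases, on every regular model, almost surely*

$$\limsup_{K\to\infty}\frac{Reg(K;r)}{\Lambda(\sigma^2K)}\le(1+\epsilon)\,\Gamma\lambda .$$

For comparison, one could restart a fixed-confidence algorithm on doubling epochs and charge each failed epoch its full length. This needs $\log(1/\delta)$ of order $\psi(K)$ and gives a bound of order $\sqrt{K\psi(K)}$. For $\psi(x)=\sqrt x$ that bound is $K^{3/4}$, whereas the optimum is $K^{2/3}$.

**Corollary 4.2 (Bounded moments).** *Fix $p>0$ and require $\sup_M\mathbb E_MW^p<\infty$. In the sense of Theorems 3.3 and 4.1, the optimal regret is $\lambda\sigma\sqrt{pK\log K}$ for $W^{\rm net}$ and twice that for $W^+$.*

*Proof.* By Markov's inequality, the requirement implies $\psi$-safety for $\psi(x)=p\log(1+x)$. By integration, it follows from $\psi$-safety for $\psi(x)=p\log(1+x)+2\log\log(e+x)$. Both functions give $\Lambda(t)\sim\sqrt{pt\log t}$. ∎

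## 5 Regret and constraint violation analysis

This section states the main lemmas and shows how they combine. Their proofs are in Appendices B and C. Let $\mathcal Z^*$ be the support of $q^*$, and let $\mathcal Z^{\rm re}$ be the set of triples that some policy reaches in the true model.

### 5.1 Analysis of the lower bound (Theorem 3.3)

We compare $M$ with a slightly costlier model. The algorithm may alternate between very different policies, so we first show that only their average occupancy matters. Let $\mathbb Q^\pi$ be the law of the state-action trajectory of $\pi$ in $M$.

**Lemma 5.1.** *Let $M$ be regular. If Markov policies $\pi^1,\dots,\pi^n$ have average occupancy $\bar q$, then $\mathrm{TV}\big(\frac1n\sum_j\mathbb Q^{\pi^j},\mathbb Q^{\pi^*}\big)\le3\|\bar q-q^*\|_1$.*

The next lemma forces the algorithm to leave part of its cost budget unused.

**Lemma 5.2.** *Assume the hypotheses of Theorem 3.3. Fix $\epsilon\in(0,1/2)$, a deterministic $\omega_T\to0$, and $\varrho\in[0,1)$, with $\varrho=0$ if $W=W^{\rm net}$. For real $T$, put*

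$$B=\{k:\varrho T<k\le T\},\qquad t=(1-2\epsilon)^2(1-\varrho)^2\sigma^2T.$$

*Let $A_T$ be the event that the average occupancies over $\{k\le T\}$ and over $B$ are both within $\omega_T$ of $q^*$, and $\sum_{k\in B}(\tau-V_c^{\pi^k})\le\Lambda(t)$. Then $\mathbb P_M(A_T)\to0$ as $T\to\infty$.*

By (1), each unit of unused budget costs $\lambda$ in regret. With cancellation, the lemma applies to the whole history. Without cancellation, it applies to every block of a geometric partition, and the resulting geometric series gives $\Gamma$.

### 5.2 Analysis of Audit-LP (Algorithm 1)

**Constraint violation analysis.** Let $W^{\rm acc}=\sup_nW_n(M)$, taken over accepted proposals. Let $W^{\rm exp}$ be the sum of $(V_c^{\pi^k}-\tau)_+$ over exploration episodes. Then $W\le W^{\rm acc}+W^{\rm exp}$.

**Lemma 5.3.** *For all $x\ge0$, $\mathbb P_M(W^{\rm acc}>x)\le\delta e^{-\tilde\psi(x)}$. The probability that some accepted policy is unsafe is at most $\delta$.*

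**Lemma 5.4.** *If $\pi^0$ is known, $W^{\rm exp}=0$. Otherwise there is $C_1$ such that $\mathbb P_M(W^{\rm exp}>y)\le C_1e^{-y/C_1}$ for all $y\ge0$ and $M\in\mathcal M$.*

Since $\tilde\psi\ge\psi$, these lemmas give part (i) of Theorem 4.1. For part (ii), they give

$$\mathbb P_M(W>x+x^\gamma)\le\delta e^{-\psi(x+x^\gamma)}+C_1e^{-x^\gamma/C_1}\le Ce^{-\psi(x+x^\gamma)},$$

where the last step uses $\gamma>\beta$. The map $x\mapsto x+x^\gamma$ is onto $[0,\infty)$, so (ii) follows.

**Regret of reward analysis.** We work on a regular model and on the probability-one event $\mathcal E$ of Appendix A. Implicit constants may depend on the model and the sample path. Put

$$e_z(M')=|c'_z-c_z|+\|P'_z-P_z\|_1.$$

The first lemma locates the models against which there is little evidence.

**Lemma 5.5.** *Fix a stream and a set $\mathcal Y$ of triples. Consider a sequence of times, with associated models $M'$ and numbers $t\to\infty$ and $D$. Suppose the stream's visit counts satisfy $N_z/t\to\omega_z\in(0,\infty)$ for $z\in\mathcal Y$. Suppose also that $\mathrm{Ev}(M')\le D$ and $\log\log t\ll D\ll t$. Then $e_z(M')=O(\sqrt{D/t})$ for $z\in\mathcal Y$, and every fixed test $u$ satisfies*

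$$\sum_{z\in\mathcal Y}\omega_z(\mathbb E'_z-\mathbb E_z)u_z\le\Big(\sqrt{2\textstyle\sum_{z\in\mathcal Y}\omega_z\operatorname{Var}_zu_z}+o(1)\Big)\sqrt{D/t}.$$

Put $g=(1+\epsilon)\Gamma$ and $\bar m_n=g\alpha(1+\Lambda_n)/n$. Karamata's theorem gives $\sum_{j\le n}\bar m_j\sim g\Lambda_n$.

**Lemma 5.6.** *Every stage ends, and (5) is feasible for large $n$. The visit counts of the accepted stream satisfy $N_z/n\to q_z^*$. Uniformly over the proposals of stage $n$,*

$$\|q^{\pi^{(n)}}-q^*\|_1=O(\bar m_n),\qquad V_c^{\pi^{(n)}}\le\tau-(1-o(1))\bar m_n,\qquad v(\tau)-V_r^{\pi^{(n)}}\le(\lambda+o(1))\bar m_n .$$

**Lemma 5.7.** *Only finitely many proposals are rejected.*

By Lemma 5.7, the first $K$ episodes include $O(K^\gamma)=o(\Lambda_K)$ exploration episodes. By Lemma 5.6, the accepted episodes contribute at most $(g\lambda+o(1))\Lambda_K$ to the regret. This proves part (iii).

## 6 Concluding remarks

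The guarantees of [1] can be strengthened to any fixed moment of the violation at regret of order $\sqrt{K\log K}$ on regular instances, and the logarithm is then necessary. They cannot be strengthened to any stretched-exponential tail at regret $\tilde O(\sqrt K)$.

Theorem 3.1 is a finite-sample result and needs no uniqueness. The exact constants are asymptotic. They concern Markov policies, Gaussian noise and a unique optimum, and they treat $c^0$ as an upper bound on the baseline's cost.

Audit-LP serves to show that the lower bound is attained. We do not claim that its audit can be computed efficiently, and its constant in Theorem 4.1(ii) is very large. An efficient algorithm with the same regret, and the exact constant when the optimum is not unique, remain open.

# Appendix

## A The almost sure good event $\mathcal E$

For each stream and each $z$, draw in advance an i.i.d. list of observations, to be revealed on successive visits. Let $\mathcal E$ be the event on which both of the following hold.

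- **(E1)** In each list, the averages of the first $N$ rewards, costs and next-state indicators are within $O(\sqrt{\log\log N/N})$ of their means.
- **(E2)** In each stream, the number of visits to $z$ in the first $l$ episodes differs by $o(l)$ from the sum of those episodes' occupancies at $z$.

The law of the iterated logarithm and the strong law for bounded martingale differences give $\mathbb P_M(\mathcal E)=1$.

A smoothed policy reaches every $z\in\mathcal Z^{\rm re}$ with probability bounded away from zero. On $\mathcal E$, therefore, $l$ exploration episodes visit each such $z$ at least $\Omega(l)$ times.

## B Details of the analysis for the lower bounds

### B.1 Proofs of Theorem 3.1 and Corollary 3.2

Put $d=(x+R/\lambda_+)/K\le d_0$ and $\eta=d/(\Delta+d)$. Let $M'$ have the rewards and transitions of $M$, and costs

$$c'=(1-\eta)c+\eta c^0/H\in[0,1].$$

Then $V_c^\pi(M')=(1-\eta)V_c^\pi+\eta c^0$ for every $\pi$. Hence $M'\in\mathcal M(\pi^0)$, and the equality $V_c^{\pi^0}=c^0$ is preserved if it holds.

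A policy is feasible in $M'$ exactly when $V_c^\pi\le\tau+d$. The optimal reward in $M'$ is therefore $v(\tau)+\lambda_+d$.

Let $A$ be the event that the regret of $\pi^1,\dots,\pi^K$, computed in $M'$, is at most $R$. By hypothesis, $\mathbb P_{M'}(A)\ge1/2$. On $A$, inequality (1) with $\lambda_+$ gives

$$\sum_{k\le K}(V_c^{\pi^k}-\tau)\ge Kd-R/\lambda_+=x .$$

The cost means of the two models differ by at most $\eta\le d/\Delta$. The chain rule and data processing give

$$\frac{KHd^2}{2\nu\Delta^2}\ \ge\ \mathrm{KL}(\mathbb P_{M'}\|\mathbb P_M)\ \ge\ \frac12\log\frac1{\mathbb P_M(A)}-\log2 ,$$

where the laws are those of the first $K$ episodes. Rearranging proves the theorem.

For Corollary 3.2(a), take $K=\lceil x^2\rceil$. For (b), fix $d\in(0,d_0]$ with $Hd/(\nu\Delta^2)<b/2$, and take $x=dK/2$ and $R=\lambda_+dK/2$. For large $K$, the theorem's conclusion contradicts the assumed tail, so its regret hypothesis fails. ∎

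### B.2 Proof of Lemma 5.1

We first recall why $\pi^*$ randomizes at no more than one pair $(h,s)$ that it reaches (see also [2]). Suppose it reaches $l$ pairs. Consider the flow equations of these pairs together with the cost row, restricted to the columns in $\mathcal Z^*$.

If a nonzero vector $y$ lay in the kernel of these $l+1$ rows, then $q^*\pm ty$ would both be feasible for small $t$. One of them would be optimal, contradicting uniqueness. Thus $|\mathcal Z^*|\le l+1$, which gives the claim. Let $(h_0,s_0)$ be the randomizing pair, or any reached pair if there is none.

Let $\tilde\pi^j$ equal $\pi^*$ away from $(h_0,s_0)$. At that pair, let it equal $\pi^j$, with any mass outside $\mathcal Z^*$ moved to an action inside $\mathcal Z^*$. The trajectories of $\pi^j$ and $\tilde\pi^j$ can be coupled to agree unless the former visits a triple outside $\mathcal Z^*$. With $e=\|\bar q-q^*\|_1$, this gives

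$$\frac1n\sum_j\mathrm{TV}(\mathbb Q^{\pi^j},\mathbb Q^{\tilde\pi^j})\le\sum_{z\notin\mathcal Z^*}\bar q_z\le e .$$

A trajectory law is affine in the action distribution at one pair. So $\frac1n\sum_j\mathbb Q^{\tilde\pi^j}=\mathbb Q^{\bar\pi}$ for a policy $\bar\pi$ that differs from $\pi^*$ only at $(h_0,s_0)$. For that policy,

$$\mathrm{TV}(\mathbb Q^{\bar\pi},\mathbb Q^{\pi^*})=\tfrac12\sum_a\big|q^{\bar\pi}_{(h_0,s_0,a)}-q^*_{(h_0,s_0,a)}\big|\le e+\tfrac e2 .$$

The triangle inequality completes the proof. ∎

### B.3 Proof of Lemma 5.2

Let $x$ attain the supremum defining $\Lambda(t)$, and set

$$\theta=(1-\epsilon)\sqrt{2\psi(x)/(\sigma^2T)} .$$

By Lemma D.1, $\psi(x)\to\infty$ and $\theta\to0$. For $z=(h,s,a)$, put $\xi_z(s')=U_{h+1}(s')-P_zU_{h+1}$. Define $M_\theta$ by keeping the rewards and setting

$$c_{\theta,z}=c_z+\theta\nu,\qquad P_{\theta,z}(s')=P_z(s')\big(1+\theta\xi_z(s')\big).$$

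By regularity, $M_\theta\in\mathcal M(\pi^0)$ for large $T$.

*Violation in $M_\theta$.* Along a trajectory, let $\xi_h$ be the value of $\xi$ at step $h$, and let $G$ be the sum of the mean costs $c_z$. Uniformly in $\pi$,

$$V_c^\pi(M_\theta)=\theta H\nu+\mathbb E_{\mathbb Q^\pi}\Big[G\prod_h(1+\theta\xi_h)\Big]=V_c^\pi+\theta\Big(H\nu+\mathbb E_{\mathbb Q^\pi}\Big[G\sum_h\xi_h\Big]\Big)+O(\theta^2).$$

The variable $\xi_h$ has mean zero given the trajectory up to the action at step $h$. Under $\pi^*$, the Markov property therefore gives $\mathbb E[G\xi_h]=\mathbb E[U_{h+1}(S_{h+1})\xi_h]=\mathbb E\xi_h^2$. So the coefficient of $\theta$ equals $\sigma^2$ at $\pi^*$.

By Lemma 5.1, on $A_T$ the average of this coefficient over $B$ is $\sigma^2+o(1)$. Hence, on $A_T$ and for large $T$,

$$\sum_{k\in B}\big(V_c^{\pi^k}(M_\theta)-\tau\big)\ge(1-o(1))(1-\varrho)T\theta\sigma^2-\Lambda(t)>\sqrt{2t\psi(x)}-\Lambda(t)=x .$$

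The left side is at most $W^+$ computed in $M_\theta$. When $\varrho=0$, it is also at most $W^{\rm net}$. Thus $\mathbb P_{M_\theta}(A_T)\le Ce^{-\psi(x)}$.

*Change of measure.* Let $L$ be the log-likelihood ratio of $M$ to $M_\theta$ over the episodes $k\le T$. One step contributes

$$-\theta(Y-c_z)+\theta^2\nu/2-\log(1+\theta\xi_h).$$

Under $M$, the contribution of episode $k$ has conditional variance $O(\theta^2)$ and conditional mean

$$\tfrac{\theta^2}2\Big(H\nu+\mathbb E_{\mathbb Q^{\pi^k}}\sum_h\xi_h^2+O(\theta)\Big).$$

By Lemma 5.1, on $A_T$ these means sum to $(1+o(1))(1-\epsilon)^2\psi(x)$. The martingale part of $L$ has variance $O(T\theta^2)=O(\psi(x))$. Split $A_T$ according to whether $L>(1-\epsilon)\psi(x)$, and apply Chebyshev's inequality to the first part:

$$\mathbb P_M(A_T)\le O(1/\psi(x))+e^{(1-\epsilon)\psi(x)}\,Ce^{-\psi(x)}\longrightarrow0 .\qquad∎$$

### B.4 Proof of Theorem 3.3

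Since $\mathbb P_M(W>\Lambda_K)\to0$, it suffices to work on the event

$$F_K=\{Reg(K;r)\le\Gamma\lambda\Lambda_K,\ W\le\Lambda_K\}.$$

Below, $\epsilon\in(0,1/2)$ is arbitrarily small.

*The case $W^{\rm net}$.* On $F_K$, inequality (10) of Appendix D puts the average occupancy within $O(\Lambda_K/K)=o(1)$ of $q^*$. Apply Lemma 5.2 with $\varrho=0$ and $T=K$, and then (1). Outside an event of vanishing probability,

$$Reg(K;r)\ge\lambda\Lambda\big((1-2\epsilon)^2\sigma^2K\big)\sim(1-2\epsilon)^{2\alpha}\lambda\Lambda_K .$$

*The case $W^+$.* By (1), the negative parts of the per-episode regrets sum to at most $\lambda W^+$. On $F_K$, their positive parts therefore sum to $O(\Lambda_K)$. Inequality (10) then gives $\sum_{k\le K}\|q^{\pi^k}-q^*\|_1=O(\Lambda_K)$. So the occupancy conditions of Lemma 5.2 hold on every block of length proportional to $K$.

Fix $\varrho\in(0,1)$ and an integer $I$. Apply the lemma to the blocks $(\varrho^{i+1}K,\varrho^iK]$ for $0\le i<I$. Apply it also with ratio zero to $(0,\varrho^IK]$, which shows that this first block has nonnegative regret. Outside an event of vanishing probability,

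$$Reg(K;r)\ge\lambda\sum_{i<I}\Lambda\big((1-2\epsilon)^2(1-\varrho)^2\varrho^i\sigma^2K\big)\sim(1-2\epsilon)^{2\alpha}(1-\varrho^{\alpha I})\frac{(1-\varrho)^{2\alpha}}{1-\varrho^\alpha}\lambda\Lambda_K .$$

Take $\epsilon$ small, $\varrho$ nearly optimal in (3), and $I$ large. ∎

## C Details of the analysis for Audit-LP

### C.1 Constraint violation analysis

**Proof of Lemma 5.3.** The stream of an episode is chosen before the episode starts. Under the true model, $e^{\mathrm{Ev}(M)}$ is therefore a nonnegative martingale with initial value one. Ville's inequality gives $\mathbb P_M(\sup\mathrm{Ev}(M)\ge y)\le e^{-y}$, where the supremum is over time.

Suppose $W^{\rm acc}>x$, and take the first $n$ with $W_n(M)>x$. Then $\pi^{(n)}$ is unsafe in $M$. It was accepted, so $M$ was not a witness. By (7), $\mathrm{Ev}(M)\ge\tilde\psi(x)+\log(1/\delta)$ at that time.

Likewise, accepting any unsafe policy requires $\mathrm{Ev}(M)\ge\log(1/\delta)$. Both claims follow. ∎

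**Proof of Lemma 5.4.** The smoothed $\pi^0$ has cost at most $\tau-\Delta/2$, which proves the first claim.

For the second, let $X_i(l)$ be the score of policy $i$ after $l$ uses. It is a random walk whose centered increments are sub-Gaussian with variance proxy $H^2/4+H\nu$. Some deterministic policy minimizes the cost, so some score $X_*$ has drift at most $-\Delta/4$. Every unsafe policy has drift more than $\Delta/4$.

Apply Ville's inequality to the exponentials of these walks. It shows that

$$J_*=\sup_{l\ge0}X_*(l)\qquad\text{and}\qquad J_i=\sup_{l\ge0}\big(l\Delta/8-X_i(l)\big)\quad(i\text{ unsafe})$$

have exponential tails, uniformly in $M$.

An unsafe policy $i$ is used for the $(l+1)$th time only if $X_i(l)\le J_*$, which implies $l\le8(J_*+J_i)/\Delta$. Each use adds at most $H$ to $W^{\rm exp}$. A union bound over the finitely many policies finishes the proof. ∎

### C.2 Regret of reward analysis

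**Proof of Lemma 5.5.** Fix $b>0$ and a rational test $u$ that vanishes outside $\mathcal Y$. Since $\theta_{i+1}/\theta_i\to1$, there is an index $i=O(\log^2t)$ with $\theta=\theta_i=(b+o(1))\sqrt{D/t}$. The weight of the corresponding term of (6) is $e^{-O(\log\log t)}=e^{-o(D)}$. Keeping only this term gives

$$\sum_{z\in\mathcal Y}N_z\big(-\theta\,\hat{\mathbb E}_zu_z-\log\mathbb E'_ze^{-\theta u_z}\big)\le(1+o(1))D ,$$

where $\hat{\mathbb E}_z$ is the stream's empirical mean.

By (E1), replacing $\hat{\mathbb E}_z$ by $\mathbb E_z$ changes the left side by $O(\theta\sqrt{t\log\log t})=o(D)$. Uniformly in $M'$,

$$\log\mathbb E'_ze^{-\theta u_z}=-\theta\,\mathbb E'_zu_z+\tfrac{\theta^2}2\operatorname{Var}'_zu_z+O(\theta^3).$$

Substituting and dividing by $\theta t$ yields

$$\sum_{z\in\mathcal Y}\frac{N_z}t(\mathbb E'_z-\mathbb E_z)u_z\le\Big(\frac1b+\frac b2\sum_{z\in\mathcal Y}\omega_z\operatorname{Var}'_zu_z+o(1)\Big)\sqrt{D/t}.$$

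Apply this to the tests $\pm Y$ and $\pm\mathbf 1\{S'=s'\}$ supported at a single $z$. This gives $e_z(M')=O(\sqrt{D/t})=o(1)$.

We may therefore replace $N_z/t$ by $\omega_z$ and $\operatorname{Var}'_z$ by $\operatorname{Var}_z$. The same bound on $e_z$ extends the inequality to real tests by approximation. Taking the infimum over fixed $b$ completes the proof. ∎

**Proof of Lemma 5.6.** Let $\hat e_z=e_z(\hat M)+|\hat r_z-r_z|$. Let $\eta$ and $\zeta$ be its maxima over $\mathcal Z^{\rm re}$ and $\mathcal Z^*$, respectively. By the value difference identity (11) of Appendix D, the estimated reward and cost of any $\pi$ each have error at most

$$\min\big\{H^2\eta,\ \ H^2\zeta+H\eta\|q^\pi-q^*\|_1\big\}. \tag{8}$$

On $\mathcal E$, $\eta\to0$ as the number of exploration episodes grows.

*Every stage ends.* Suppose stage $n$ does not end. Then $\eta\to0$, while $m_n$ stays in $[\underline m,\Delta/2]$ for some $\underline m>0$. Eventually (5) is feasible and its solution has true cost at most $\tau-\underline m/2$. By (11), every witness then has $e_z(M')\ge\underline m/(2H^2)$ for some $z\in\mathcal Z^{\rm re}$.

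On the other hand, the evidence against a witness is at most the constant $\tilde\psi(Hn)+\log(1/\delta)$. Apply Lemma 5.5 to the exploration stream with $\mathcal Y=\{z\}$, $t=N_z$ and $D=\sqrt t$. It gives $e_z(M')\to0$ for each $z\in\mathcal Z^{\rm re}$, a contradiction.

*Consistency.* Now let $n\to\infty$. Step 1 of the algorithm gives $\eta\to0$. Since $\hat\sigma^2$ is bounded, $m_n\to0$.

By (8), for large $n$ a policy optimal for the true threshold $\tau-m_n-H^2\eta$ is feasible in (5). So the proposal has regret and violation at most $o(1)$, and (10) gives $q^{\pi^{(n)}}\to q^*$.

By (E2), the accepted counts satisfy $N_z/n\to q_z^*$. By (E1) and Lemma D.1,

$$\zeta=O\big(\sqrt{\log\log n/n}\big)=o(\bar m_n).$$

The occupancy of $\pi^{(n-1)}$ in $\hat M$ also tends to $q^*$. Together with (12), this gives $\hat\sigma^2\to\sigma^2$, and hence $m_n\sim\bar m_n$.

*Rates.* Fix $\epsilon'>0$, and let $\pi'$ be optimal for the true threshold $\tau-(1+\epsilon')\bar m_n$. For large $n$ its reward is $v(\tau)-\lambda(1+\epsilon')\bar m_n$. By (10), $\|q^{\pi'}-q^*\|_1=O(\bar m_n)$. By (8), its estimation errors are $o(\bar m_n)$, so it is feasible in (5).

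Put $x_n=\|q^{\pi^{(n)}}-q^*\|_1$. The optimality and feasibility of the proposal, together with (8), give

$$v(\tau)-V_r^{\pi^{(n)}}\le\lambda(1+\epsilon')\bar m_n+o(\bar m_n)+H\eta x_n,$$

$$V_c^{\pi^{(n)}}-\tau\le-\bar m_n+o(\bar m_n)+H\eta x_n .$$

Substituting these into (10) gives $x_n\le O(\bar m_n)+o(1)\,x_n$. Hence $x_n=O(\bar m_n)$ and $\eta x_n=o(\bar m_n)$. Since $\epsilon'$ was arbitrary, the lemma follows. ∎

**Proof of Lemma 5.7.** Suppose infinitely many proposals are rejected. By Lemma 5.6, there are then infinitely many stages $n$ with a proposal $\pi^{(n)}$ and a witness $M'=M'_n$. All limits below are along these stages.

Write $W_n=W_n(M')\le Hn$. By Lemma D.1, we can choose $\ell_n$ with $\log\log n\ll\ell_n\ll\Lambda_n^2/n$. Set

$$D_n=\max\{\tilde\psi(W_n)+\log(1/\delta),\ \ell_n\}.$$

Then $\mathrm{Ev}(M')\le D_n$. Also $D_n=o(n^\gamma)$, because $2\alpha-1\le\beta<\gamma$.

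*Step 1: locating the witness.* Apply Lemma 5.5 to the exploration stream, with $\mathcal Y=\{z\}$, $t=N_z=\Omega(n^\gamma)$ and $D=\max\{D_n,\sqrt t\}$. It gives $\max_{z\in\mathcal Z^{\rm re}}e_z(M')\to0$.

Next apply it to the accepted stream, with $\mathcal Y=\mathcal Z^*$, $t=n$ and $D=D_n$. This gives three facts.

- (a) For $z\in\mathcal Z^*$, $e_z(M')=O(\sqrt{D_n/n})$.
- (b) If $z\in\mathcal Z^*$ and $P_z(s')=0$, then $P'_z(s')=o(\sqrt{D_n/n})$. Here we use the test $\mathbf 1\{S'=s'\}$ at $z$, which has variance zero.
- (c) The test $u_z=Y+U_{h+1}(S')$ gives

$$\sum_zq_z^*\big[c'_z-c_z+(P'_z-P_z)U_{h+1}\big]\le(1+o(1))\sqrt{2\sigma^2D_n/n}.$$

*Step 2: the costs of past policies in the witness.* For $j\le n$, expand $V_c^{\pi^{(j)}}(M')-V_c^{\pi^{(j)}}$ by (11). We compare this expansion with the sum in (c). All errors in this comparison are uniform in $j\le n$.

By Lemma 5.6, $\|q^{\pi^{(j)}}-q^*\|_1=O(\bar m_j)$. Replacing $q^{\pi^{(j)}}$ by $q^*$ therefore changes the expansion by $o(1)\,\bar m_j$.

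Next replace $V_{h+1}^{\pi^{(j)}}(s';M')$ by $U_{h+1}(s')$. For states with $P_z(s')>0$, facts (a) and (12) bound the change by $O(\sqrt{D_n/n})\,(\bar m_j+o(1))$. For the other states, (b) bounds it by $o(\sqrt{D_n/n})$.

Adding the cost bound of Lemma 5.6, we obtain

$$V_c^{\pi^{(j)}}(M')-\tau\le d_n-\bar m_j+\rho_{j,n},\qquad d_n=(1+o(1))\sqrt{2\sigma^2D_n/n}, \tag{9}$$

where $\rho_{j,n}\ge0$, $\sum_{j\le n}\rho_{j,n}=o(\Lambda_n)$ and $\rho_{n,n}=o(\bar m_n)$.

*Step 3: passing to the limit.* The proposal is unsafe in $M'$, so (9) gives $d_n\ge(1-o(1))\bar m_n$. Thus $D_n=\Omega(\Lambda_n^2/n)\gg\ell_n$. It follows that $W_n\to\infty$ and $D_n\sim\psi(W_n)$.

For each fixed $b>0$, the definition (2) now gives

$$b\,nd_n\le W_n+\Lambda\big((1+o(1))b^2\sigma^2n\big)=W_n+(b^{2\alpha}+o(1))\Lambda_n .$$

By (9), $W_n\le nd_n+o(\Lambda_n)$. Taking $b=2$ shows that $nd_n$ and $W_n$ are both $O(\Lambda_n)$. Pass to a subsequence on which $nd_n/\Lambda_n\to y$ and $W_n/\Lambda_n\to w$. Then

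$$y\ge g\alpha,\qquad by\le w+b^{2\alpha}\quad\text{for all }b>0 .$$

*Step 4: the contradiction.* For $W^{\rm net}$, summing (9) gives $w\le y-g$. Taking $b=1$ gives $g\le1$, which is false.

For $W^+$, write $y=g\alpha\varrho^{\alpha-1}$ with $\varrho\in(0,1]$. Summing the positive parts in (9) gives

$$w\le\int_0^1\big(y-g\alpha t^{\alpha-1}\big)_+\,dt=(1-\varrho)y-g(1-\varrho^\alpha).$$

To justify the limit, fix a small $t_0>0$. For $j\ge t_0n$, regular variation gives $n\bar m_j/\Lambda_n-g\alpha(j/n)^{\alpha-1}\to0$ uniformly. The terms with $j<t_0n$ contribute at most $t_0y$.

If $\varrho<1$, taking $b=1-\varrho$ gives $g\le(1-\varrho)^{2\alpha}/(1-\varrho^\alpha)\le\Gamma$.

If $\varrho=1$, then $w=0$, so $g\le b^{2\alpha-1}/\alpha$ for all $b>0$. As $b\downarrow0$, this bound has the same limit as the ratio in (3) when $\varrho\uparrow1$. So again $g\le\Gamma$.

Both cases contradict $g=(1+\epsilon)\Gamma$. ∎

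## D Other supporting lemmas

We use four standard facts about a locally bounded function $f$ that is regularly varying with index $\rho$ [20, §1.5].

- *Uniform convergence:* $f(yt)/f(t)\to y^\rho$ uniformly for $y$ in compact subsets of $(0,\infty)$.
- *Potter's bound:* for each $\eta>0$ and all large $t$, $f(yt)/f(t)\le2y^{\rho+\eta}$ for all $y\ge1$.
- *Karamata's theorem:* if $\rho>0$, then $\sum_{j\le n}f(j)/j\sim f(n)/\rho$.
- *Inversion:* if $\rho>0$, there is a regularly varying $f^{\leftarrow}$ of index $1/\rho$ with $f(f^{\leftarrow}(t))\sim t$.

**Lemma D.1.** *The function $\Lambda$ is nondecreasing and regularly varying with index $\alpha$, and $\Lambda(t)\gg\sqrt{t\log\log t}$. The supremum in (2) is attained. As $t\to\infty$, any maximizer $x$ satisfies $\psi(x)\to\infty$ and $\psi(x)=o(t)$.*

*Proof.* Monotonicity is clear. The supremum is attained because $\psi$ is continuous and $\psi(x)=o(x)$.

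Inverting $x^2/(2\psi(x))$ gives a regularly varying $x_t$ of index $\alpha$ with $x_t\sim\sqrt{2t\psi(x_t)}$. Then

$$\frac{\Lambda(t)}{x_t}=\sup_{y\ge0}\Big\{(1+o(1))\sqrt{\frac{\psi(yx_t)}{\psi(x_t)}}-y\Big\}\longrightarrow\sup_{y>0}\,(y^{\beta/2}-y)\in(0,1].$$

Here monotonicity handles small $y$, Potter's bound handles large $y$, and uniform convergence handles the rest. Eventually $x_t\ge\sqrt t$, so $\psi(x_t)\gg\log\log t$. This proves the first sentence.

A maximizer $x$ satisfies $\sqrt{2t\psi(x)}\ge\Lambda(t)\gg\sqrt t$, so $\psi(x)\to\infty$. It also satisfies $x\le\sqrt{2t\psi(x)}$. Together with $\psi(x)=o(x)$, this gives $\psi(x)=o(t)$. ∎

**Lemma D.2.** *Let $M$ be regular. There is a constant $\kappa$ such that every occupancy measure $q$ satisfies*

$$\|q-q^*\|_1\le\kappa\big[(v(\tau)-\langle q,r\rangle)_++(\langle q,c\rangle-\tau)_+\big]. \tag{10}$$

*For every model $M'$ and Markov policy $\pi$,*

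$$V_c^\pi(M')-V_c^\pi=\sum_zq_z^\pi\big[c'_z-c_z+(P'_z-P_z)V^\pi_{h+1}(\cdot\,;M')\big]. \tag{11}$$

*The absolute value of this difference is at most $H\sum_zq_z^\pi e_z(M')$, and the analogous statements hold for rewards. If $\pi^*$ reaches $(h,s)$, then*

$$|V_h^\pi(s;M')-U_h(s)|\le\kappa\Big(\|q^\pi-q^*\|_1+\max_{z\in\mathcal Z^{\rm re}}e_z(M')\Big). \tag{12}$$

*Proof.* Hoffman's theorem [19] states that the distance from a point to the solution set of a consistent finite linear system is at most a constant times the point's total violation of that system. Apply it to the occupancy constraints together with $\langle q,r\rangle\ge v(\tau)$ and $\langle q,c\rangle\le\tau$. The only solution is $q^*$, which gives (10).

Identity (11) follows by subtracting the Bellman equations of the two models and telescoping along a trajectory of $M$.

For (12), the same identity started at $(h,s)$ bounds the effect of changing the model by $H^2\max_{\mathcal Z^{\rm re}}e_z(M')$. To bound the effect of changing the policy, note that at every pair $(h',s')$ reached by $\pi^*$,

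$$\|\pi_{h'}(\cdot\mid s')-\pi^*_{h'}(\cdot\mid s')\|_1\le\frac{2\|q^\pi-q^*\|_1}{\sum_aq^*_{(h',s',a)}} .$$

Coupling the two policies in $M$ from $(h,s)$ until their first disagreement gives the claim. ∎
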